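\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}

\title{A Short Proof of Submodularity in Higher Order Consensus Systems with Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider noisy $m^{th}$ order consensus on a connected, undirected network in which leader nodes have access to absolute information. Mackin and Patterson showed that for $m=2,3,4$, if every nonempty leader set gives a stable system, then the coherence of the network defines a non-decreasing, submodular function of the leader set. We give a short, self-contained proof that treats the three orders together. A geometric series expresses the coherence as a non-negative combination of indicators, each recording whether a fixed group of nodes has no leader, and both properties follow at once. The same proof applies for $m\geq5$ if, in addition, the system is stable whenever its gains are multiplied by a sufficiently large common factor. A fifth order example shows that monotonicity can fail without this condition.
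\end{abstract}

\section{Introduction}
A group of vehicles can hold a formation by running a consensus algorithm, in which each vehicle compares its own states with those of its neighbors. In a higher order algorithm, these states include velocity, acceleration, or further derivatives, as well as position. Relative measurements cannot detect a drift of the whole group, so some vehicles, the \emph{leaders}, are also given absolute measurements. If only $k$ vehicles can be so equipped, one would like to choose them to minimize the \emph{coherence}, the total steady-state variance of the positions under noise.

Mackin and Patterson~\cite{MP19} proved that in second, third, and fourth order systems that are stable for every nonempty leader set, this amounts to maximizing a non-decreasing, submodular set function. Greedy selection therefore has a performance guarantee. Their proof of submodularity interpolates between two leader sets and differentiates a marginal gain along the path. It then expands triple products of inverses by the Sherman-Morrison formula and signs the terms using the positivity of inverses of grounded Laplacians. Monotonicity is obtained separately from Weyl's inequalities. The argument is carried out once for orders two and three and again for order four.

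We replace these steps with one observation. Start from the network in which every node is a leader, and give each node a variable that equals $1$ if the node is made a follower and $0$ otherwise. The coherence is then a power series in these variables with non-negative coefficients. Each monomial only tests whether a fixed group of nodes has no leader, and for such a test the required inequalities are immediate.

To keep the proof self-contained, we also derive the expression for coherence that it starts from. One residue calculation gives this expression in every order, without Hurwitz determinants or Gramians. As a result, the theorem extends to orders $m\geq5$ for systems that are also stable at high gain.

\subsubsection*{Related work}
In first order systems, submodularity was established in~\cite{CBP14} for noise-free leaders and in~\cite{MP17} for noise-corrupted leaders. The objective in the second case is the trace of the inverse of a Laplacian with an increased diagonal. Such objectives are also treated in~\cite{CW18} and~\cite{I26}, using rank-one updates or derivatives together with inverse positivity. For the full higher order result, we know of no earlier proof other than that of~\cite{MP19}.

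Our series argument is adapted from Friedland and Gaubert~\cite[Sec.~3]{FG13}, who use sums over closed walks to prove supermodularity of traces of negative powers of principal submatrices of an $M$-matrix. Similar expansions appear in~\cite[Thm.~8]{KKMM19} and, with indicator functions as here, in~\cite[Thm.~3.1]{C26}. In those works, the chosen set determines which rows and columns are kept. Here it changes diagonal entries, which we handle by expanding about the all-leader network.

The scalar facts behind our coherence formula are classical. The first assertion of Theorem~\ref{stab.thm} is part of the Hermite-Biehler theorem~\cite[Ch.~XV]{G59}, and identity~(\ref{quad.eq}) is a polynomial case of the quadrature formula of de Branges~\cite[Thm.~22]{dB68}. We prove both.

Section~\ref{model.sec} sets up the model, and Section~\ref{coh.sec} derives the coherence formula. Section~\ref{submod.sec} contains the main theorem and the greedy bound. Section~\ref{ex.sec} gives the fifth order example, and Section~\ref{concl.sec} concludes.

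\section{System Model}\label{model.sec}
The network is a connected, undirected graph with node set $V=\{1,\ldots,n\}$, positive edge weights $w_{uv}$, and weighted Laplacian $\mathbf{L}$. Each node $v$ has a weight $\kappa_v>0$, which it applies to its absolute measurements if it is a leader. For a leader set $S\subseteq V$, let
\[
\Q_S=\mathbf{L}+\sum_{v\in S}\kappa_v\mathbf{e}_v\mathbf{e}_v^T,
\]
where $\mathbf{e}_v$ is the $v^{th}$ standard basis vector. The quadratic form of $\Q_S$ is the sum of $w_{uv}(x_u-x_v)^2$ over the edges and $\kappa_vx_v^2$ over the leaders. Since the graph is connected, $\Q_S$ is positive definite for $S\neq\emptyset$.

Fix an order $m\geq2$ and non-zero real gains $a_1,\ldots,a_m$. The states $\x_1,\ldots,\x_m\in\mathbb{R}^n$ obey
\begin{align*}
\dot{\x}_j&=\x_{j+1},\qquad j=1,\ldots,m-1,\\
\dot{\x}_m&=-\Q_S(a_1\x_1+\cdots+a_m\x_m)+\boldsymbol{\mu},
\end{align*}
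where $\boldsymbol{\mu}$ is white noise with zero mean and identity intensity. The system is \emph{stable} if all eigenvalues of its state matrix have negative real part. Its coherence is then
\[
H_m(S)=\lim_{t\to\infty}\mathbb{E}\|\x_1(t)\|^2,
\]
the squared $\mathcal{H}_2$ norm from $\boldsymbol{\mu}$ to $\x_1$. The \emph{$k$-leader selection problem} is to minimize $H_m(S)$ over nonempty sets with $|S|\leq k$.

\section{Stability and Coherence in Systems of Any Order}\label{coh.sec}
In an orthonormal eigenbasis of $\Q_S$, the system splits into $n$ scalar systems. The one for eigenvalue $\lambda$ has characteristic polynomial
\[
p_\lambda(s)=s^m+\lambda(a_ms^{m-1}+\cdots+a_2s+a_1)
\]
and transfer function $1/p_\lambda$. Thus, the system is stable exactly when each of these polynomials is \emph{Hurwitz}, meaning that all of its roots have negative real part. In that case, Parseval's identity gives
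\begin{equation}
H_m(S)=\sum_{\lambda}\frac1{2\pi}\int_{-\infty}^{\infty}\frac{d\omega}{|p_\lambda(\ii\omega)|^2},\label{parseval.eq}
\end{equation}
where $\lambda$ runs over the eigenvalues of $\Q_S$ with multiplicity.

\subsection{Stability Analysis}
Separating real and imaginary coefficients, we write
\begin{equation}
q(\omega):=\ii^{-m}p_\lambda(\ii\omega)=\omega^m-\lambda\phi(\omega)-\ii\lambda\psi(\omega),\label{q.eq}
\end{equation}
where, with $a_j=0$ for $j\leq0$,
\begin{align*}
\phi(\omega)&=a_{m-1}\omega^{m-2}-a_{m-3}\omega^{m-4}+\cdots,\\
\psi(\omega)&=a_m\omega^{m-1}-a_{m-2}\omega^{m-3}+\cdots.
\end{align*}
Let $R$ be the set of complex roots of $\psi$. For $r\in R$, define
\[
\alpha_r=\phi(r)\psi'(r),\qquad \beta_r=r^m\psi'(r).
\]
These numbers depend only on the gains, and they satisfy
\begin{equation}
\alpha_r\lambda-\beta_r=-q(r)\psi'(r).\label{affine.eq}
\end{equation}

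\begin{theorem}\label{stab.thm}
Suppose that $\lambda>0$ and $p_\lambda$ is Hurwitz. Then every root $r$ of $\psi$ is real and simple, and $\alpha_r\lambda>\beta_r$. If $m\leq4$, then also $\alpha_r>0$.
\end{theorem}
\begin{IEEEproof}
The roots $z_1,\ldots,z_m$ of $q$ lie in the open upper half-plane. A point of that half-plane is strictly closer to every $z_j$ than its conjugate is, so $|q(\omega)|\neq|q(\bar\omega)|$ for non-real $\omega$. For $r\in R$, however, (\ref{q.eq}) gives $q(\bar r)=\overline{q(r)}$. Hence $r$ is real, and $q(r)$ is real and non-zero. Taking imaginary parts in $q'(r)/q(r)=\sum_j1/(r-z_j)$ yields
\[
-\frac{\lambda\psi'(r)}{q(r)}=\sum_{j=1}^m\frac{\Imag z_j}{|r-z_j|^2}>0.
\]
So $r$ is simple, and $\alpha_r\lambda>\beta_r$ by (\ref{affine.eq}).

If $m\leq4$, then $\psi$ has at most two terms, and
\[
\omega\psi'(\omega)=(m-3)\psi(\omega)+2a_m\omega^{m-1}.
\]
Also $a_m>0$, since the roots of $p_\lambda$ sum to $-\lambda a_m$. Therefore, $\alpha_r\lambda>\beta_r=2a_mr^{2m-2}\geq0$.
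\end{IEEEproof}

\subsection{Coherence Analysis}
\begin{theorem}\label{coh.thm}
If $S\neq\emptyset$ and the system is stable, then $\alpha_r\Q_S-\beta_r\I$ is positive definite for each $r\in R$, and
\begin{equation}
H_m(S)=\frac12\sum_{r\in R}\tr\left(\Q_S^{-1}(\alpha_r\Q_S-\beta_r\I)^{-1}\right).\label{coh.eq}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Positive definiteness follows from Theorem~\ref{stab.thm}. Fix an eigenvalue $\lambda$ of $\Q_S$, and let $F=1/(\lambda\psi q)$. By (\ref{q.eq}), $\Imag F=1/|q|^2$ on $\mathbb{R}\setminus R$. The only poles of $F$ in the closed lower half-plane are the points $r\in R$. They are simple, and by (\ref{affine.eq}) their residues are $-1/(\lambda(\alpha_r\lambda-\beta_r))$.

Integrate $F$ along the real axis, passing below each pole on a small semicircle. Since $F(\omega)=O(|\omega|^{-2})$ at infinity, we can close the contour in the lower half-plane, so the integral is $0$. As the semicircles shrink, each contributes $\pi\ii$ times its residue. Taking imaginary parts, we obtain
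\begin{equation}
\int_{-\infty}^{\infty}\frac{d\omega}{|q(\omega)|^2}=\sum_{r\in R}\frac{\pi}{\lambda(\alpha_r\lambda-\beta_r)}.\label{quad.eq}
\end{equation}
Substituting this into (\ref{parseval.eq}) gives (\ref{coh.eq}).
\end{IEEEproof}

For comparison, the three coherence expressions of~\cite{MP19} are the following cases of (\ref{coh.eq}). We do not need these values in the proofs.
\[
\begin{array}{c|c|c|c}
m&r&\alpha_r&\beta_r\\ \hline
2&0&a_1a_2&0\\ \hline
3&\pm\sqrt{a_1/a_3}&2a_1a_2&2a_1^2/a_3\\ \hline
4&0&a_1a_2&0\\
&\pm\sqrt{a_2/a_4}&2a_2(a_2a_3/a_4-a_1)&2a_2^3/a_4^2
\end{array}
\]

\section{Submodularity and Leader Selection}\label{submod.sec}
Following~\cite{MP19}, we fix any $\rho_m>0$, set $C_m=2\max_{v\in V}\rho_mH_m(\{v\})$, and define
\[
f_m(S)=\begin{cases}0&\text{if }S=\emptyset,\\ C_m-\rho_mH_m(S)&\text{otherwise.}\end{cases}
\]
As in~\cite{MP19}, this definition requires the system to be stable for every nonempty $S$. Leader selection then becomes the problem of maximizing $f_m(S)$ subject to $|S|\leq k$. The \emph{greedy algorithm} starts from the empty set and, $k$ times, adds a node that gives the largest increase in the objective.

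\subsection{Background}
\begin{definition}
A function $f:2^V\to\mathbb{R}$ is \emph{non-decreasing} if $f(A)\leq f(B)$ whenever $A\subseteq B$, and \emph{non-increasing} if $-f$ is non-decreasing. It is \emph{submodular} if, for all $A,B\subseteq V$,
\begin{equation}
f(A)+f(B)\geq f(A\cup B)+f(A\cap B).\label{submod.eq}
\end{equation}
\end{definition}

The next result is used only for the greedy bound.

\begin{theorem}[\cite{NWF78}]\label{nwf.thm}
Let $f$ be non-decreasing and submodular, with $f(\emptyset)=0$, and let $1\leq k\leq n$. The greedy set $S^g$ satisfies $f(S^g)\geq(1-1/e)\max_{|S|\leq k}f(S)$.
\end{theorem}

\subsection{Submodularity Analysis}
We can now state the main theorem. Case (a) consists of Theorems 9, 10, and 11 of~\cite{MP19}.

\begin{theorem}\label{main.thm}
Suppose that the system is stable for every nonempty leader set, and that either
\begin{enumerate}
\item[(a)] $m\in\{2,3,4\}$, or
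\item[(b)] $m\geq5$ and $p_\lambda$ is Hurwitz for all sufficiently large $\lambda$.
\end{enumerate}
Then $f_m$ is non-decreasing and submodular.
\end{theorem}

For $U,S\subseteq V$, let $\chi_U(S)$ be $1$ if $U\cap S=\emptyset$ and $0$ otherwise. The theorem rests on the following expansion, which we obtain from a geometric series in the appendix.

\begin{lemma}\label{series.lem}
Let $\alpha\geq0$ and $\beta\in\mathbb{R}$ be such that $\alpha\Q_S-\beta\I$ is positive definite for every nonempty $S$. Then there are constants $c_U\geq0$ such that, for every nonempty $S$,
\[
\tr\left(\Q_S^{-1}(\alpha\Q_S-\beta\I)^{-1}\right)=\sum_{U\subsetneq V}c_U\chi_U(S).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main.thm}]
Theorem~\ref{stab.thm} gives $\alpha_r\geq0$ for all $r\in R$; in case (b), let $\lambda\to\infty$ in $\alpha_r\lambda>\beta_r$. By Theorem~\ref{coh.thm} and Lemma~\ref{series.lem}, $H_m$ is therefore a non-negative combination of the functions $\chi_U$ on nonempty sets.

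Each $\chi_U$ is non-increasing and satisfies
\[
\chi_U(A)+\chi_U(B)\leq\chi_U(A\cup B)+\chi_U(A\cap B).
\]
Indeed, if $U$ misses one of $A$ and $B$, it misses $A\cap B$, and if it misses both, it also misses $A\cup B$. Hence $H_m$ is non-increasing on nonempty sets, and $f_m$ satisfies (\ref{submod.eq}) whenever $A\cap B\neq\emptyset$.

Only the empty set remains. Comparing a nonempty $S$ with one of its singletons gives $0\leq\rho_mH_m(S)\leq C_m/2$, so
\[
0\leq C_m/2\leq f_m(S)\leq C_m.
\]
Thus $f_m$ is non-decreasing on all of $2^V$. If $A$ and $B$ are nonempty and disjoint, then $f_m(A)+f_m(B)\geq C_m\geq f_m(A\cup B)$, which is (\ref{submod.eq}). If $A$ or $B$ is empty, (\ref{submod.eq}) is an equality.
\end{IEEEproof}

Multiplying all gains by a common factor has the same effect on $p_\lambda$ as multiplying $\lambda$ by it, so (b) asks for stability at high gain. It holds if $a_m>0$ and $a_ms^{m-1}+\cdots+a_1$ is Hurwitz. In that case, as $\lambda\to\infty$, $m-1$ roots of $p_\lambda$ tend to the roots of this polynomial, and the real part of the last tends to $-\infty$ because the roots sum to $-\lambda a_m$. On any given network, a large enough multiple of such gains satisfies all hypotheses of Theorem~\ref{main.thm}.

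\subsection{Guarantee for the Greedy Algorithm}
For $m\leq4$, the following is Theorem 12 of~\cite{MP19}.

\begin{theorem}
Under the hypotheses of Theorem~\ref{main.thm}, let $1\leq k\leq n$, let $S^g$ be the greedy set, and let $S^*$ solve the $k$-leader selection problem. Then
\[
H_m(S^g)\leq\frac{C_m}{\rho_me}+\Big(1-\frac1e\Big)H_m(S^*).
\]
\end{theorem}
\begin{IEEEproof}
Theorems~\ref{nwf.thm} and~\ref{main.thm} give $f_m(S^g)\geq(1-1/e)f_m(S^*)$. Substitute the definition of $f_m$ and rearrange.
\end{IEEEproof}

\section{A Fifth Order Example}\label{ex.sec}
We show that the high gain condition cannot be dropped from Theorem~\ref{main.thm}(b). Let $m=5$ and $(a_1,\ldots,a_5)=(2,38,3,39,1)$. The first column of the Routh array of $p_\lambda$ is
\[
1,\ \ \lambda,\ \ 39\lambda-3,\ \ \frac{\lambda(79\lambda-7)}{39\lambda-3},\ \ \frac{4(1-\lambda)(10\lambda-1)}{79\lambda-7},\ \ 2\lambda.
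\]
For $1/10<\lambda<1$ these entries are all positive, so $p_\lambda$ is Hurwitz by Routh's criterion~\cite[Ch.~XV]{G59}. Here $R=\{\pm1,\pm\sqrt2\}$, and by (\ref{coh.eq}) an eigenvalue $\lambda$ in this range contributes
\[
\frac1{2\lambda(1-\lambda)}+\frac1{16\lambda(10\lambda-1)}
\]
to the coherence.

Take two nodes joined by an edge of weight $2t$, with $\kappa_1=\kappa_2=3t$ and $1/10<t<1/7$. The eigenvalues of $\Q_S$ are $t$ and $6t$ with one leader, and $3t$ and $7t$ with two. Every nonempty leader set therefore gives a stable system. As $t\to1/7$, however, $H_5(\{1,2\})\to\infty$ while $H_5(\{1\})$ stays bounded. For $t$ close to $1/7$, we thus have $f_5(\{1,2\})<f_5(\{1\})$.

\section{Conclusion}\label{concl.sec}
We have given a single short proof of the submodularity theorems of Mackin and Patterson for stable second, third, and fourth order consensus systems. Coherence is a sum of non-negative costs attached to groups of nodes, and a group incurs its cost exactly when it contains no leader. This accounts for both monotonicity and diminishing returns. The same description holds in higher orders for systems that are also stable at high gain. Without that condition, adding a leader can increase the variance.

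\section{Appendix}
\subsection{Proof of Lemma~\ref{series.lem}}
Let $y_v=1$ if $v\notin S$ and $y_v=0$ if $v\in S$. Let $\gamma$ be the largest eigenvalue of the all-leader matrix $\Q_V$, and put
\[
\N_S=\gamma\I-\Q_S=(\gamma\I-\Q_V)+\diag(\kappa_1y_1,\ldots,\kappa_ny_n).
\]
The matrix $\gamma\I-\Q_V$ is positive semidefinite, so its diagonal is non-negative. Its other entries are edge weights or zero. Hence $\N_S$ is positive semidefinite, and its entries are polynomials in $y_1,\ldots,y_n$ with non-negative coefficients that do not depend on $S$.

Let $S\neq\emptyset$. Each eigenvalue $\lambda$ of $\Q_S$ satisfies $0\leq\alpha(\gamma-\lambda)<\alpha\gamma-\beta$. We can therefore invert
\[
\alpha\Q_S-\beta\I=(\alpha\gamma-\beta)\I-\alpha\N_S
\]
by a geometric series. The same holds for $\Q_S$, which is the case $(\alpha,\beta)=(1,0)$. Multiplying the two series gives
\[
\tr\left(\Q_S^{-1}(\alpha\Q_S-\beta\I)^{-1}\right)=\sum_{j,l\geq0}\frac{\alpha^l\,\tr\big(\N_S^{\,j+l}\big)}{\gamma^{j+1}(\alpha\gamma-\beta)^{l+1}},
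\]
where $\alpha^0=1$.

The right side is a sum of monomials in $y_1,\ldots,y_n$ with non-negative coefficients that do not depend on $S$, so its terms may be regrouped freely. A monomial that involves exactly the variables $y_v$, $v\in U$, has value $\chi_U(S)$. Those with $U=V$ vanish for every nonempty $S$, and we discard them. For $U\subsetneq V$, let $c_U$ be the sum of the coefficients of the corresponding monomials. It is finite because the series converges at $S=V\setminus U$. This is the required expansion. \hfill$\blacksquare$

\end{document}
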